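# A Quadratic Lower Bound on the Number of Cross-Correlations Needed for Global Convergence of the CC-CMA

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cross-correlation and constant modulus algorithm (CC-CMA) with $K$ outputs tracks $K(K-1)$ real correlation statistics. We study how far this number can be reduced while keeping global convergence, in the sense that every local minimum separates the sources. The setting is a noise-free memoryless mixture of $K$ independent circular sub-Gaussian sources. The cross-correlation term may be any continuous nonnegative function of $m$ fixed linear statistics of the cross-correlations that vanishes at zero. For sources with a common kurtosis, $m=2$ suffices to make all global minima separating. However, every design with $m\le K(K-1)/9$ has an undesired local minimum, and with $m=O(K)$ some local minimum loses a constant fraction of the sources. If all kurtoses in $[1,2)$ must be handled, the smallest possible $m$ is exactly $K(K-1)$. We also obtain a lower bound on the mixing parameter for PSK sources and randomly chosen statistics.

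**Key-words:** blind signal separation, constant modulus algorithm, cross-correlation, local minima, lower bound

## 1 Introduction

Blind signal separation recovers independent sources from their mixtures without training data. A simple approach is to run one constant modulus (CM) receiver per source. Since two receivers may lock onto the same source, the CC-CMA [2], [9] adds a cross-correlation (CC) term, weighted by a mixing parameter $\alpha$. The CM term splits into $K$ independent pieces. The CC term couples all pairs of outputs and calls for $K(K-1)$ real running averages.

The central question about this cost is whether it has undesired local minima. Castedo et al. [2] classified its stationary points for two complex sources. Gu, Lazard, Rouillier and Xiang [5] found a case missing from that analysis and examined it by solving a semi-algebraic system. They concluded that two PSK sources are always separated when $\alpha\neq1$. Real-valued channels and the choice of the mixing parameter were treated in [7] and [8].

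These works keep the form of the CC term fixed. They leave open whether a much smaller CC term, with well chosen weights, could give the same guarantee. This is plausible at first sight: for sources with a common kurtosis, one complex statistic already makes every *global* minimum separating (Proposition 1).

Compressed decorrelation terms have been tried elsewhere. The closest work we know is by Shigeto et al. [10], who replace a correlation matrix in self-supervised learning by its cyclic diagonal sums. They observe that cancellations within the sums create undesired minima, and they redraw the sums at each step as a remedy. Random sketches are also used for orthogonality constraints in [4]. A spurious minimum with two equal rows appears in [3] for a particular fourth-order cost. We know of no earlier lower bound that covers every choice of the statistics and of the penalty.

In this paper we prove such a bound for noise-free memoryless mixtures of circular sub-Gaussian sources. The penalty may be any continuous function of $m$ fixed real linear statistics of the cross-correlations that is smallest at zero. For a common kurtosis, global convergence requires $m>K(K-1)/9$. Moreover, some local minimum loses $\lfloor\gamma K^2/(m+K)\rfloor$ sources, where $\gamma>0$ is an absolute constant. The reason is that a repeated source can be hidden exactly from all the statistics by a small amount of leakage. This leakage costs less than moving any output to another source.

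We sharpen the bound in two directions. The first concerns PSK sources and a quadratic penalty on a random fraction $\ell$ of the statistics. For large $K$, an undesired minimum exists with high probability whenever $\alpha(2\ell-1)<1$. With $\ell=1$ this holds for every $K\geq 2$, so the conclusion of [5] must be corrected for $0<\alpha<1$. The second concerns unequal kurtoses, for which all $K(K-1)$ statistics can be necessary. To show that this count is exact, we check that the full CC-CMA with $\alpha=4$ is globally convergent. That check adapts the largest-entry argument of Jin [6] for the $\ell_4$ norm on the orthogonal group, whose local maxima were first classified by Boumal [1].

Section 2 sets up the model and Section 3 gives two elementary tools. Section 4 proves the main lower bound. Section 5 contains the two refinements and the matching upper bound. Examples and open questions follow in Sections 6 and 7.

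## 2 Problem Formulation

The sources $s_1,\dots,s_K$, with $K\ge2$, are independent and complex. They satisfy $E[s_j]=E[s_j^2]=0$ and $E|s_j|^2=1$, and their kurtoses are $k_j=E|s_j|^4\in[1,2)$. We put $c_j=2-k_j>0$. By PSK sources we mean $k_j=1$, as for $M$-ary PSK with $M\ge3$.

The channel is noise-free and has full column rank. Hence the outputs are $y=Gs$, where the overall response $G$ ranges over $\mathbb C^{K\times K}$. The map from the separator to $G$ is linear and onto, so local minima can be studied in terms of $G$. The CM cost of an output whose row of $G$ is $g$ equals

$$f(g)=E[(|gs|^2-1)^2]=2\|g\|^4-2\|g\|^2+1-\sum_jc_j|g_j|^4. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ will denote the operator norm. For a matrix, $O(x)$ refers to the Frobenius norm. Implied constants never depend on $K$.

Let $\mathcal H_K$ be the real space of Hermitian $K\times K$ matrices with zero diagonal. Its dimension is $N=K(K-1)$. We equip it with

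$$\langle X,Y\rangle=\tfrac12\operatorname{tr}(XY),\qquad |X|^2=\langle X,X\rangle=\sum_{i<j}|X_{ij}|^2.$$

Its *coordinate vectors* have a single nonzero entry above the diagonal, equal to $1$ or $\sqrt{-1}$. They form an orthonormal basis. The cross-correlations of the outputs form the matrix $C(G)\in\mathcal H_K$, the off-diagonal part of $GG^H$.

**Definition 1** *A CC term of size $m$ is a function $\Phi=\varphi\circ L$, where $L:\mathcal H_K\to\mathbb R^m$ is linear, $\varphi$ is continuous and nonnegative, and $\varphi(0)=0$. The associated cost is*

$$J(G)=\sum_{i=1}^Kf(g_i)+\Phi(C(G)), \tag{2}$$

*where $g_i$ is the $i$th row of $G$.*

Each component of $L(C(G))$ is the mean of a quadratic form in $y$, so $m$ counts running averages. The CC-CMA has $\Phi(C)=\alpha|C|^2$, with $\alpha$ normalized as in [5]. In general, $L$ and $\varphi$ may depend on $K$ and on the kurtoses, and $\varphi$ need not be convex or smooth.

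**Definition 2** *The matrix $G$ is separating if it has exactly one nonzero entry in each row and each column. A CC term is globally convergent if every local minimum of $J$ is separating.*

*Source $j$ dominates output $i$ if $|g_{ij}|^2>\|g_i\|^2/2$. The matrix $G$ loses $n$ sources if every output is dominated by some source and exactly $n$ sources dominate no output.*

Global convergence thus has the same meaning as in [2] and [5]. A matrix that loses a source is not separating.

When all kurtoses equal $k$, we write $c=2-k$ and $f_*=1-1/k$. Then (1) becomes

$$f(g)=f_*+k\big(\|g\|^2-1/k\big)^2+c\Big(\|g\|^4-\sum_j|g_j|^4\Big). \tag{3}$$

**Proposition 1** *For a common kurtosis, there is a CC term of size $2$ for which all global minima of $J$ are separating.*

*Proof.* Give the pairs $i<j$ distinct positive integer labels $n(i,j)$, and take $\Phi(C)=|\sum_{i<j}2^{n(i,j)}C_{ij}|^2$. By (3), $J\ge Kf_*$, with equality at $I/\sqrt k$. At any global minimum, each row therefore has one nonzero entry, of squared modulus $1/k$, and $\Phi=0$. Every $|C_{ij}|$ is then $0$ or $1/k$. If some were nonzero, the largest term of the sum would outweigh all the others. Hence $C=0$ and $G$ is separating. ∎

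Our problem is to find the size needed to control the *local* minima as well.

## 3 Necessary Mathematical Tools

### 3.1 Concentrated correlations with a small penalty

The first lemma is the standard averaging argument on the diagonal of a projection.

**Lemma 1** *Let $r\ge2$ and $0\le\ell<1$.*

*(i) Every subspace of $\mathcal H_r$ of codimension at most $\ell r(r-1)$ contains a matrix $Z$ that has an entry of modulus $1$ and satisfies $|Z|^2\le1/(1-\ell)$.*

*(ii) Let $\Gamma$ be a positive semidefinite operator on $\mathcal H_r$ with $\operatorname{tr}\Gamma(I+\Gamma)^{-1}\le\ell r(r-1)$. Then some $Z$ has an entry of modulus $1$ and satisfies $|Z|^2+\langle Z,\Gamma Z\rangle\le1/(1-\ell)$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the subspace in case (i), and let $\Pi=(I+\Gamma)^{-1}$ in case (ii). In both cases $\operatorname{tr}\Pi\ge(1-\ell)r(r-1)$. Hence some coordinate vector $E$ has $\beta=\langle E,\Pi E\rangle\ge1-\ell$.

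For $Z=\Pi E/\beta$, the quantity to be bounded equals $1/\beta$. Since $\langle Z,E\rangle=1$, one entry of $Z$ has modulus at least $1$. Divide $Z$ by this modulus. ∎

### 3.2 The barrier of the CM term

For a matrix $U$ with unit rows and a map $\sigma$ from outputs to sources, put

$$d(U,\sigma)=\sum_i\big(1-|u_{i\sigma(i)}|^4\big).$$

For a unit vector $u$ and a scalar $z$ of modulus $1$, we will use

$$1-|u_j|^4\le4(1-|u_j|)\le2\|u-ze_j\|^2. \tag{4}$$

**Lemma 2** *Suppose that the sources have a common kurtosis $k$, that $U$ has unit rows, and that*

$$d(U,\sigma)+\frac{k^2}{c}\,\Phi\big(C(U)/k\big)<\frac13. \tag{5}$$

*Then there is an open set $\Omega$ throughout which source $\sigma(i)$ dominates output $i$, for all $i$. It contains a local minimum of $J$. No continuous path along which $J$ is nonincreasing can leave it.*

*Proof.* If no source dominates the row $g$, then $\sum_j|g_j|^4\le\|g\|^4/2$. Minimizing (1) over $\|g\|$ gives

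$$f(g)\ge1-\frac2{k+2}=f_*+h,\qquad h=\frac c{k(k+2)}\ge\frac c{3k^2}.$$

Since $f\ge f_*$ and $\Phi\ge0$, every output is dominated on the bounded open set $\{J<Kf_*+h\}$. The dominating source is unique and locally constant there.

By (3) and (5), this set contains $U/\sqrt k$. At that point the dominating sources are the $\sigma(i)$, because $|u_{i\sigma(i)}|^4>2/3$. Let $\Omega$ be the connected component of this point. On the boundary of $\Omega$ we have $J=Kf_*+h$. Hence the minimum of $J$ over $\overline\Omega$ is attained in $\Omega$, and a nonincreasing path cannot reach the boundary. ∎

## 4 Construction of Undesired Local Minima

This section establishes our main result.

**Theorem 1** *There is an absolute constant $\gamma>0$ with the following property. Let the sources have a common kurtosis $k\in[1,2)$, and let $\Phi$ be any CC term of size $m$.*

*(a) If $m\le K(K-1)/9$, then $J$ has a local minimum that loses one source.*

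*(b) For every integer $n$ with $1\le n\le\gamma K^2/(m+K)$, $J$ has a local minimum that loses $n$ sources.*

*(c) Let $\Phi(C)=\langle C,\Gamma C\rangle$, where $\Gamma$ is positive semidefinite with eigenvalues $w_1,\dots,w_N$. Then the conclusion of (a) holds as soon as $\sum_iw_i/(c+w_i)\le K(K-1)/9$.*

*In each case there is a nonempty open set of starting points from which every continuous descent path keeps losing the same sources.*

Part (c) shows that the bound cannot be evaded by giving tiny weights to the remaining statistics.

### 4.1 Hiding one repeated source

Let $Z\in\mathcal H_K$ have $\zeta=Z_{12}$ of modulus $1$, and put $a=|Z|^2-1$. Split off the first two indices and write

$$Z=\begin{bmatrix}Z_0&Y\\Y^H&Z'\end{bmatrix},\qquad H(Z)=\begin{bmatrix}0&Y\\0&Z'/2\end{bmatrix}.$$

With $\eta=\|Z'\|$ we have $a=\|Y\|^2+\eta^2/2$ and $\|H(Z)\|^2\le a$.

Let $F_\zeta$ be the identity matrix with its first column replaced by $e_1+\bar\zeta e_2$ and its second column by $0$. Let $\sigma_0(2)=1$, and $\sigma_0(i)=i$ for $i\neq 2$.

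**Lemma 3** *If $a\le1/8$, there are $t\in(0,1]$ and a matrix $A$ such that*

$$AA^H=I+tZ,\qquad d(A,\sigma_0)<a+\tfrac5{24},\qquad A=F_\zeta+H(Z)+O(a).$$

*Proof.* The block $Z_0$ has eigenvalues $\pm1$, so $\lambda_{\min}(Z)\le-1$. Take $t=-1/\lambda_{\min}(Z)$. Then $I+tZ$ is positive semidefinite and singular.

Since $\eta\le1/2$, the block $I+tZ'$ is positive definite. Put

$$S=(I+tZ')^{1/2},\qquad B=tYS^{-1},\qquad\text{so that}\quad\|B\|^2\le\frac{\|Y\|^2}{1-\eta}\le2a.$$

The Schur complement $I+tZ_0-BB^H$ is a singular positive semidefinite $2\times2$ matrix. It therefore equals $vv^H$ for some $v\in\mathbb C^2$. We have $|v_1|^2\geq 3/4$, and we choose $v_1>0$. Set

$$A=\begin{bmatrix}v&0&B\\0&0&S\end{bmatrix}.$$

Then $AA^H=I+tZ$. In particular, $A$ has unit rows.

For $i=1,2$ we have $|v_i|^2=1-\|b_i\|^2$, where $b_i$ is the $i$th row of $B$. These two rows thus contribute at most $2\|B\|^2$ to $d(A,\sigma_0)$. By (4), the other rows contribute at most $2\|S-I\|^2$. For $|x|\le\eta$ we have $|\sqrt{1+x}-1|\le|x|/(2\sqrt{1-\eta})$, so $2\|S-I\|^2\le\eta^2/(2(1-\eta))$.

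With $\omega=1/8-a\ge0$, it follows that

$$d(A,\sigma_0)+\omega\le\frac{2\|Y\|^2+\eta^2/2+2\omega}{1-\eta}=\frac{1/4-\eta^2/2}{1-\eta}<\frac13.$$

The last inequality is equivalent to $6\eta^2-4\eta+1>0$, which always holds. This proves the bound on $d$.

It remains to expand $A$. The Schur complement is singular and $I+tZ_0\succeq(1-t)I$, so $1-t\le\|B\|^2\le2a$. Hence $vv^H=I+Z_0+O(a)$, which gives $v=(1,\bar\zeta)^T+O(a)$. Since $\|Y\|$ and $\eta$ are $O(\sqrt a)$, we also have $B=Y+O(a)$ and $S=I+Z'/2+O(a)$. ∎

*Proof of Theorem 1(a) and (c).* For (a), apply Lemma 1(i) to $\ker L$ with $\ell=1/9$. After relabelling the outputs, we obtain $Z\in\ker L$ with $|Z_{12}|=1$ and $a\le1/8$. The matrix $A$ of Lemma 3 satisfies $\Phi(C(A)/k)=\Phi(tZ/k)=0$ and $d(A,\sigma_0)<1/3$. Lemma 2 gives the claim.

For (c), apply Lemma 1(ii) to $\Gamma/c$. It yields $Z$ with $a+\langle Z,\Gamma Z\rangle/c\le1/8$. For $U=A$, the left side of (5) is less than

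$$a+\tfrac5{24}+t^2\langle Z,\Gamma Z\rangle/c\le\tfrac13.$$

Lemma 2 applies again. ∎

### 4.2 Hiding many repeated sources

We now apply Lemma 3 repeatedly, each time to the sources rather than to the outputs. At each step, a choice of sign ensures that only the squares of the errors add up.

*Proof of Theorem 1(b).* Take $\gamma\le1/72$ and put $b=9(m+K)/K^2$. The assumption on $n$ gives

$$b\le1/8,\qquad K\ge72,\qquad n\le K/72,\qquad nb\le9\gamma.$$

For $j=0,\dots,n$ we construct a matrix $G=F+\Delta$ with the following properties.

- $G$ has unit rows and $L(C(G))=0$.
- Each row of $F$ has one nonzero entry, of modulus $1$.
- $F$ has $j$ zero columns, $j$ columns with two nonzero entries, and $K-2j$ columns with one. We call the latter *free*.
- $\|\Delta\|^2\le\kappa jb$.

Here $\kappa$ is an absolute constant obtained below, and we also require $9\kappa\gamma<1/6$. Thus $\|\Delta\|\le1$ and $\|G\|_{op}\le\sqrt2+1$ at every step. For $j=0$ we take $G=F=I$.

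Suppose that step $j<n$ is complete. There are $r=K-2j$ free columns, and $r(r-1)\ge K^2/8$. Among the matrices $Z\in\mathcal H_K$ supported on free rows and columns, impose the $K+m$ real linear conditions

$$\operatorname{diag}(GZG^H)=0,\qquad L(GZG^H)=0. \tag{6}$$

Apply Lemma 1(i) with $\ell=8b/9\le1/9$. It gives a solution $Z$ with an entry of modulus $1$ and with $a\le\ell/(1-\ell)\le b$. Relabel the sources so that this entry is $\zeta=Z_{12}$.

Let $A^\pm$ be the matrices given by Lemma 3 for $\pm Z$, with parameters $t^\pm$. Put $G^\pm=GA^\pm$. Then

$$G^\pm(G^\pm)^H=GG^H\pm t^\pm GZG^H.$$

By (6), both $G^+$ and $G^-$ have the first property. The matrices $F^\pm=FF_{\pm\zeta}$ arise from $F$ by merging two free columns, so they have the second and third properties for $j+1$. Moreover,

$$G^\pm-F^\pm=\Delta F_{\pm\zeta}\pm GH(Z)+O(b)=\Delta^0\pm\big(\Delta^1+GH(Z)\big)+O(b).$$

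Here $\Delta^0$ is $\Delta$ with its second column set to zero. The matrix $\Delta^1$ has as first column $\bar\zeta$ times the second column of $\Delta$, and its other columns vanish.

The first column of $GH(Z)$ is zero, so $GH(Z)$ is orthogonal to $\Delta^1$. By the parallelogram law, the mean of $\|\Delta^0\pm(\Delta^1+GH(Z))\|^2$ over the two signs is

$$\|\Delta^0\|^2+\|\Delta^1\|^2+\|GH(Z)\|^2\le\|\Delta\|^2+6b.$$

For one sign we therefore have $\|G^\pm-F^\pm\|^2\le\|\Delta\|^2+\kappa b$, with $\kappa$ absolute. This completes the step.

After $n$ steps, let $\sigma(i)$ be the position of the nonzero entry in row $i$ of $F$. By (4), $d(G,\sigma)\le2\|\Delta\|^2<1/3$. Also $\Phi(C(G)/k)=0$. The map $\sigma$ misses exactly $n$ sources, so Lemma 2 finishes the proof. ∎

## 5 Convergence Analysis

### 5.1 A lower bound on the mixing parameter

For randomly chosen statistics and a quadratic penalty, the fraction $1/9$ improves to any constant below $1/2$.

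**Theorem 2** *Let the sources be PSK and fix $\tau_0\in(0,1/2)$. Let $P$ be the orthogonal projection onto a uniformly random $m$-dimensional subspace of $\mathcal H_K$, and put $\ell=m/N$. With probability $1-O(1/K)$, the CC term $\alpha|P(C)|^2$ has a local minimum that loses one source for every $\alpha>0$ satisfying*

$$\frac{\ell\alpha}{1+\alpha}\le\tau_0. \tag{7}$$

*The implied constant depends only on $\tau_0$. For $m=N$ the conclusion holds surely for every $K\ge2$. In particular, the CC-CMA is not globally convergent for $0<\alpha<1$.*

The left side of (7) is below $1/2$ exactly when $\alpha(2\ell-1)<1$. We first prove a deterministic statement.

**Lemma 4** *For each $\tau_0\in(0,1/2)$ there is $\delta>0$ with the following property. Let $\Gamma$ be positive semidefinite on $\mathcal H_K$, and put $T=\Gamma(I+\Gamma)^{-1}$. Suppose that, for some $\tau\in[0,\tau_0]$,*

$$\|T(E)-\tau E\|_{op}\le\delta \tag{8}$$

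*for all $E$ with $|E|=1$ that are supported on the entries $(1,2)$ and $(2,1)$. Then, for PSK sources, the CC term $\langle C,\Gamma C\rangle$ has a local minimum that loses one source.*

*Proof.* Call $(1,1),(2,1),(3,3),\dots,(K,K)$ the *main entries*. Let $\mathcal S$ be the real space of matrices whose main entries are real. We work in $\mathcal S$ first and restore the phases of the rows at the end. Assume $\delta\le1/6$.

*Step 1: a lower bound for $J$.* Take $E$ with $E_{12}=1$, and put

$$p=\frac\tau{1-\tau},\qquad\rho=\frac2{2+p},\qquad X=\frac\rho{1-\tau}\big(\tau E-T(E)\big).$$

Then $\|X\|_{op}\le2\delta$. Since $0\preceq T\preceq I$, we also have $\|X\|\le3$. Define

$$C_0=\rho E+X=\frac\rho{1-\tau}(I-T)E,\qquad\Lambda=\Gamma C_0=\frac\rho{1-\tau}T(E)=p\rho E-X.$$

The convexity of $\Phi$ gives

$$J(G)\ge\mathcal L(G):=\sum_if(g_i)+\operatorname{tr}(G^H\Lambda G)-\Phi(C_0), \tag{9}$$

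with equality when $C(G)=C_0$.

*Step 2: an almost stationary point of $\mathcal L$.* Let $F$ have main entries $\sqrt\rho,\sqrt\rho,1,\dots,1$ and zeros elsewhere. Let $X'$ be $X$ with its first two rows and columns set to zero, so that $\|X-X'\|\le4\delta$. Put $G_1=F+X'/2\in\mathcal S$.

The $i$th row of $\partial\mathcal L/\partial\bar G$ is

$$(4\|g_i\|^2-2)g_i-2\big(|g_{ij}|^2g_{ij}\big)_j+(\Lambda G)_i.$$

At $G_1$, the first two terms give $(2\rho-2)\sqrt\rho\,e_1^T$ for $i=1,2$. For $i\ge3$ they give $x_i+O(\|x_i\|^2)$, where $x_i$ is the $i$th row of $X'$, and $\sum_i\|x_i\|^4\le36\delta^2$. Since $\|X'^2\|\le6\delta$, we have

$$\Lambda G_1=p\rho EF-X'+O(\delta).$$

The leading terms cancel because $2\rho-2+p\rho=0$. Hence the gradient of $\mathcal L$ at $G_1$ is $O(\delta)$.

*Step 3: convexity near $G_1$.* For $H\in\mathcal S$, consider the coefficient of $t^2$ in $\mathcal L(G+tH)$. First take $G=F$ and replace $\Lambda$ by $p\rho E$. A row with main entry $\sqrt r$ contributes

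$$(4r-2)\|h_i\|^2+2rh_{i\sigma_0(i)}^2$$

through $f$. The trace term is at least $-p\rho(\|h_1\|^2+\|h_2\|^2)$. Since $4\rho-2-p\rho=2\rho(1-p)$, the coefficient is at least $\frac43\mu\|H\|^2$, where $\mu=1-2\tau_0$.

Let $\mathcal B$ be the closed ball in $\mathcal S$ with center $G_1$ and radius $\varepsilon$. Each row of a matrix in $\mathcal B$ is within $\varepsilon+\delta$ of the corresponding row of $F$. The third derivatives of $f$ are bounded on bounded sets, uniformly in $K$, and $\|\Lambda-p\rho E\|_{op}\le2\delta$. Thus, for $\varepsilon$ and $\delta$ small in terms of $\tau_0$, the true coefficient lies between $\mu\|H\|^2$ and $O(\|H\|^2)$ throughout $\mathcal B$. We also take them small enough that every matrix in $\mathcal B$ loses exactly source $2$.

By (9) and Step 2,

$$J(G)\ge\mathcal L(G_1)+\mu\varepsilon^2-O(\delta)\qquad\text{on the boundary of }\mathcal B. \tag{10}$$

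*Step 4: a point where (9) is an equality.* Split $X$ as $\begin{bmatrix}X_0&Y\\Y^H&X''\end{bmatrix}$, with $X_0$ of size $2\times 2$. Put $S=(I+X'')^{1/2}$ and $B=YS^{-1}$. Then $\|B\|_{op}^2\le4\delta^2/(1-2\delta)\le\delta$. With $\mathbf 1=(1,1)^T$, it follows that

$$\Sigma=\rho\mathbf{11}^T+3\delta I+X_0-BB^H\succeq\rho\mathbf{11}^T.$$

Let $z>0$ be maximal with $\Sigma\succeq z^2\mathbf{11}^T$. Then $\rho\le z^2\le\rho+3\delta$, and $\Sigma-z^2\mathbf{11}^T=ww^H$ for a vector $w$ with $\|w\|^2\le6\delta$. The matrix

$$G_0=\begin{bmatrix}z\mathbf1&w&B\\0&0&S\end{bmatrix}\in\mathcal S$$

satisfies $C(G_0)=C_0$. Since $S=I+X''/2+O(\delta)$, it also satisfies $\|G_0-G_1\|=O(\sqrt\delta)$. Hence

$$J(G_0)=\mathcal L(G_0)\le\mathcal L(G_1)+O(\delta).$$

Fix $\varepsilon$ and then take $\delta$ small. By (10), every minimizer of $J$ on $\mathcal B$ is interior to $\mathcal B$.

*Step 5: the phases.* Let $D$ be a diagonal unitary matrix. The function $G\mapsto J(DG)$ is the cost of the operator $C\mapsto D^H\Gamma(DCD^H)D$, which also satisfies (8). Steps 1–4 give a ball $\mathcal B_D$ of radius $\varepsilon$ whose center depends continuously on $D$.

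Minimize $J(DG)$ over the compact set of pairs $(D,G)$ with $G\in\mathcal B_D$. At a minimizer, $G$ is interior to $\mathcal B_D$. On the pairs for which $G\in\mathcal S$ has positive main entries, $(D,G)\mapsto DG$ is a homeomorphism onto the open set of matrices with nonzero main entries. Therefore $DG$ is a local minimum of $J$ in $\mathbb C^{K\times K}$, and it loses source $2$. ∎

*Proof of Theorem 2.* For $\Gamma=\alpha P$ we have $T=\frac\alpha{1+\alpha}P$. Take $\tau=\ell\alpha/(1+\alpha)$. Then (8) holds for all $\alpha$ at once provided that

$$\|P(E)-\ell E\|_{op}\le\delta/2 \tag{11}$$

for the two coordinate vectors $E$ at position $(1,2)$. This is trivial for $m=0$ and $m=N$.

Otherwise, rotation invariance gives $P(E)=\beta E+\sqrt{\beta(1-\beta)}\,U$, with $U$ uniform on the unit sphere of $E^\perp$. The variable $\beta$ has the Beta$(m/2,(N-m)/2)$ law, with mean $\ell$ and variance $O(1/N)$.

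Write $U=\Xi/|\Xi|$, with $\Xi$ standard Gaussian in $E^\perp$. The entries of $\Xi$ above the diagonal are independent and centered, so $\operatorname{tr}\Xi^4$ has mean $O(K^3)$. The variable $|\Xi|^4$ is independent of $U$ and has mean at least $(N-1)^2$. Hence $\|U\|_{op}^4\le\operatorname{tr}U^4$ has mean $O(1/K)$. By Markov's inequality, (11) holds with probability $1-O(1/K)$. ∎

### 5.2 Sources with unequal kurtoses

Suppose that one source is much further from Gaussian kurtosis than the others. Then almost no compression is possible, and the failure reaches the global minima.

**Theorem 3** *Suppose that $c_j\le\epsilon c_1$ for all $j\ge2$. If $m<(1-15\sqrt\epsilon)K(K-1)$, then for every CC term of size $m$, no global minimum of $J$ is separating.*

*Proof.* By (1), every separating matrix has cost at least $J_*=\sum_j(1-1/k_j)$. We construct a matrix of smaller cost.

Put $\beta=1-m/N>15\sqrt\epsilon$. Apply Lemma 1(i), rescale, and relabel the outputs. This gives $Z\in\ker L$ with $|Z|^2=1/18$ and $|Z_{12}|^2\ge\beta/18$. Since $\|Z\|_{op}\le1/3$,

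$$R=\operatorname{diag}(1/k_1,\dots,1/k_K)+Z\succeq I/6.$$

Let $G$ be the lower triangular Cholesky factor of $R$. Then $\Phi(C(G))=\Phi(Z)=0$. Since $\|g_i\|^2=1/k_i$, equation (1) gives

$$f(g_i)=1-1/k_i+c_i\big(\|g_i\|^4-|g_{ii}|^4\big)-\sum_{j<i}c_j|g_{ij}|^4.$$

Put $\nu_i=\|g_i\|^2-|g_{ii}|^2$. Then $\nu_1=0$ and $\|g_i\|^4-|g_{ii}|^4\le2\nu_i$. For $i\ge2$ we have $\nu_i=z_iR_i^{-1}z_i^H$, where $z_i=(Z_{ij})_{j<i}$ and $R_i$ is the leading block of $R$ of order $i-1$. Hence $\sum_i\nu_i\le6|Z|^2=1/3$.

Finally, $|g_{21}|^2=k_1|Z_{12}|^2\ge\beta/18$. Therefore

$$J(G)-J_*\le c_1\Big(\frac{2\epsilon}3-\frac{\beta^2}{324}\Big)<0.\qquad∎$$

### 5.3 The full CC term

To compare the lower bounds with what can be achieved, we need one globally convergent design. The choice of a largest entry and the test direction below are adapted from [6].

**Proposition 2** *The CC-CMA with $\alpha=4$ is globally convergent for all $K$ and all kurtoses in $[1,2)$.*

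*Proof.* For $\alpha=4$,

$$J=2\|GG^H\|^2-2\|G\|^2-\sum_{i,j}c_j|g_{ij}|^4+K.$$

Let $G$ be a local minimum. It is nonzero, and it satisfies

$$2GG^HG=G+\big(c_j|g_{ij}|^2g_{ij}\big)_{i,j}. \tag{12}$$

Choose $(i,j)$ maximizing $q=c_j|g_{ij}|^2$. Multiply $G$ by a phase so that $s=g_{ij}>0$. Let $v$ be row $i$ and $u$ column $j$. Put $x=\|v\|^2$, $y=\|u\|^2$, $\lambda=(1+q)/2$, and

$$p_r=\sum_{l\ne j}c_l|g_{il}|^4\le q(x-s^2),\qquad p_c=\sum_{l\ne i}c_j|g_{lj}|^4\le q(y-s^2).$$

From (12),

$$vG^Hu=\lambda s,\qquad2\|Gv^H\|^2=x+qs^2+p_r,\qquad2\|G^Hu\|^2=y+qs^2+p_c.$$

Thus $x^2\le\|Gv^H\|^2\le\lambda x$, so $x\le\lambda$. Similarly $y\le\lambda$.

Take $H=\lambda e_ie_j^T-uv$. Direct expansion gives

$$\begin{aligned}\|G^HH\|^2&=\lambda^2x+x\|G^Hu\|^2-2\lambda^2s^2,&\operatorname{tr}\big((G^HH)^2\big)&=2\lambda^2s^2-2\lambda xy,\\ \|GH^H\|^2&=\lambda^2y+y\|Gv^H\|^2-2\lambda^2s^2,&\|H\|^2&=\lambda^2-2\lambda s^2+xy.\end{aligned}$$

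Let $Q$ be the coefficient of $t^2$ in $J(G+tH)$. Each entry of the last sum in $J$ contributes a nonpositive amount to $Q$. Keep only those in row $i$ and column $j$. With $e=\lambda-s^2\geq 0$, this gives

$$Q\le4\|G^HH\|^2+4\|GH^H\|^2+4\operatorname{tr}\big((G^HH)^2\big)-2\|H\|^2-6qe^2-6s^2(p_r+p_c).$$

Write $\xi=\lambda-x\ge0$ and $\xi'=\lambda-y\ge0$. After substitution, the right side equals

$$2qe(\xi+\xi')-(8\lambda-2)\xi\xi'+(2y-6s^2)p_r+(2x-6s^2)p_c-6qe^2.$$

The coefficients of $p_r$ and $p_c$ are at most $2e$. Also $p_r\le q(e-\xi)$ and $p_c\le q(e-\xi')$. Hence $Q\le-2qe^2$.

At a local minimum this forces $e=0$, and then $x=y=s^2$. So $g_{ij}$ is the only nonzero entry in its row and in its column. Deleting this row and column leaves a local minimum of the same cost for the other $K-1$ sources. Induction completes the proof. ∎

**Corollary 1** *For a given common kurtosis in $[1,2)$, the least size of a globally convergent CC term exceeds $K(K-1)/9$ and is at most $K(K-1)$. The least size of a CC term that is globally convergent for all kurtoses in $[1,2)^K$ is exactly $K(K-1)$.*

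*Proof.* Proposition 2 gives both upper bounds. The first lower bound is Theorem 1(a). The second is Theorem 3 with $\epsilon<(15N)^{-2}$. ∎

## 6 Examples

The following examples are evaluated from the formulas above and involve no simulation.

First, consider the two-source PSK system of [5] with $0<\alpha<1$. In the proof of Lemma 4 we then have $X=0$ and $p=\alpha$. The point $F$ is stationary for $\mathcal L$, (9) is an equality at $F$, and $J$ does not depend on the phases of the rows. Hence

$$G=\sqrt{\frac2{2+\alpha}}\begin{bmatrix}1&0\\1&0\end{bmatrix}$$

is a local minimum. Its cost is $2\alpha/(2+\alpha)$, whereas separation attains $0$. The semi-algebraic system of [5] does not contain this point, because it requires all four entries of $G$ to be nonzero.

Second, consider the cyclic sums $\sum_iC_{i,i+l}$ of [10], with indices modulo $K$ and $1\le l<K$. The sums for $l$ and $K-l$ are conjugate, so they form $K-1$ real statistics. For a common kurtosis and $K\ge9$, Theorem 1(a) shows that no CC term built on them is globally convergent. By Theorem 1(b), some local minimum loses $\lfloor\gamma K/2\rfloor$ sources once this number is positive.

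Third, Tab. 1 lists the fixed mixing parameters that Theorem 2 excludes, with probability tending to one as $K\to\infty$.

**Tab. 1.** Excluded mixing parameters for PSK sources and random statistics

| Fraction $\ell$ of statistics kept | $1$ | $0.9$ | $0.75$ | $0.6$ | $\le0.5$ |
|---|---|---|---|---|---|
| Excluded range of $\alpha$ | $(0,1)$ | $(0,1.25)$ | $(0,2)$ | $(0,5)$ | $(0,\infty)$ |

## 7 Conclusion

For noise-free memoryless mixtures of circular sub-Gaussian sources, a CC term built on fixed linear statistics needs $\Theta(K^2)$ of them to be globally convergent at a common kurtosis. It needs all $K(K-1)$ to handle every choice of kurtoses. No selection of weights and no nonlinear penalty allowed by Definition 1 avoids these bounds.

We have not determined the optimal fraction for a common kurtosis, which lies between $1/9$ and $1$. Nor have we shown that $\alpha(2\ell-1)>1$ is sufficient for random statistics. The bounds do not cover statistics that are redrawn during adaptation, as in [10], or statistics of order higher than two.
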